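# A prime decomposition theorem for finite lattices, with application to maximizing supermodular functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krokhin and Larose showed that oracle-tractability of supermodular maximization on the powers of a finite lattice passes to Mal'tsev products and to homomorphic images. We ask which finite lattices cannot be broken up by these two constructions, and whether every finite lattice can be rebuilt from the unbreakable lattices occurring in it. The answer is an analogue of the Krohn–Rhodes theorem. The primes are the lattices with exactly two tolerances, and every finite lattice is built from the primes that are homomorphic images of its intervals. In particular, a finite lattice can be built from distributive lattices if and only if each of its non-trivial intervals is the union of a proper ideal and a proper filter. This settles a question of Krokhin and Larose. The condition, and the least number of distributive layers needed, can be determined in polynomial time, although no finite list of forbidden sublattices describes the class.

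**Keywords:** supermodular function, finite lattice, Mal'tsev product, tolerance, prime decomposition.

**AMS subject classification:** 06B05, 06B10, 90C27, 68Q25.

## 1 Introduction

A submodular set function given by an oracle can be minimized in polynomial time [14, 22]. The defining inequality makes sense on any lattice [24], and Cohen, Cooper, Jeavons and Krokhin [2] connected the resulting functions with maximum constraint satisfaction. Sums of explicitly given supermodular functions can be maximized by linear programming on every finite lattice [23]. The oracle problem has progressed one class of lattices at a time. For products of diamonds, Kuivinen [19] gave a pseudo-polynomial algorithm, and Fujishige, Király, Makino, Takazawa and Tanigawa [9] gave a polynomial one. Mizutani [21] has recently treated products of modular lattices, and he records the general case as open.

Krokhin and Larose [18] found a way to pass from old lattices to new ones: tractability survives Mal'tsev products and homomorphic images. They asked for a description of the family $\mathbf F$ of lattices that these constructions produce from distributive lattices. They showed that $\mathbf F$ contains the lattices obtainable by doubling intervals, and that no member of $\mathbf F$ has the diamond $\mathcal M_3$ as a sublattice. They also named an obstacle to an exact description, which is that the Mal'tsev product is not associative [20].

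We ask a more basic question. *Which finite lattices are indecomposable for these constructions, and can every finite lattice be assembled from the indecomposable lattices found inside it?* For finite semigroups and the wreath product, the corresponding question is answered by the Krohn–Rhodes theorem [17].

We first show that the two constructions capture exactly the reductions in which an outer variable restricts each original variable to a proper subset of the lattice (Section 3). We then identify the primes and prove the decomposition theorem (Section 4). It describes what can be built from any class of finite lattices closed under taking intervals. It also implies that the oracle problem is tractable for a finite lattice if and only if it is tractable for each prime divisor of that lattice. In Section 5 we describe $\mathbf F$, compute the least number of layers for each of its members, and show that any finite set of initial lattices generates only a vanishing fraction of all finite lattices.

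## 2 Supermodularity and constructions on lattices

In this section we fix notation and state the earlier results that we use. All lattices are finite, except in Remark 5.9, and classes of lattices are closed under isomorphism.

We write $\sqsubseteq,\sqcap,\sqcup$ for the order and the operations of a lattice $\mathcal L$, and $0,1$ for its least and greatest elements. The dual lattice is $\mathcal L^\partial$. An *interval* is a set $[a,b]=\{x\mid a\sqsubseteq x\sqsubseteq b\}$ with $a\sqsubseteq b$. If it has exactly two elements then $(a,b)$ is a *covering pair*. The *length* of $\mathcal L$ is the number of steps in a longest chain. A lattice is *trivial* if it has one element, and *simple* if it has exactly two congruences. The two-element chain is $\mathcal C_2$.

**Definition 2.1** *A function $f:\mathcal L^n\to\mathbb Q$ is* supermodular *if $f(\mathbf x)+f(\mathbf y)\le f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)$ for all $\mathbf x,\mathbf y$. For a fixed lattice $\mathcal L$, the problem* SFM($\mathcal L$) *is to find a maximizer of such a function, given $n$ and an evaluation oracle. It is* oracle-tractable *if a number of evaluations and arithmetic operations polynomial in $n$ suffices.*

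We write $[\![P]\!]$ for the 0-1 truth value of a statement $P$. For fixed tuples $\mathbf c,\mathbf d$, the functions $[\![\mathbf z\sqsubseteq\mathbf c]\!]$, $[\![\mathbf z\sqsupseteq\mathbf d]\!]$ and $[\![\mathbf z\sqsubseteq\mathbf c\text{ or }\mathbf z\sqsupseteq\mathbf d]\!]$ are supermodular. These are the *2-monotone* predicates of [2, 18].

**Definition 2.2** *The* Mal'tsev product *$\mathbf V\circ\mathbf W$ of two classes is the class of lattices $\mathcal L$ having a congruence $\theta$ with all $\theta$-classes in $\mathbf V$ and with $\mathcal L/\theta\in\mathbf W$. We write $\mathsf H(\mathbf V)$ for the class of homomorphic images of members of $\mathbf V$. A class $\mathbf V$ is* closed *if it contains the trivial lattice, $\mathsf H(\mathbf V)$ and $\mathbf V\circ\mathbf V$. The least closed class containing $\mathbf C$ is denoted $\langle\mathbf C\rangle$.*

Thus $\mathbf F=\langle\mathbf D\rangle$, where $\mathbf D$ is the class of finite distributive lattices.

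**Theorem 2.3 ([18])** *The lattices $\mathcal L$ for which* SFM($\mathcal L$) *is oracle-tractable form a closed class.*

This combines Theorems 4.3 and 4.6 and Corollary 4.4 of [18]. The first of these assumes tractability for mixed products of finitely many lattices. That follows from tractability for each of the lattices, because a function on a mixed product pulls back to a power of their direct product.

**Theorem 2.4 ([21])** SFM($\mathcal L$) *is oracle-tractable for every modular lattice $\mathcal L$.*

**Definition 2.5** *A lattice $\mathcal K$* divides *$\mathcal L$, or is a* divisor *of $\mathcal L$, if it is a homomorphic image of an interval of $\mathcal L$.*

**Lemma 2.6**

1. *A surjective homomorphism maps intervals onto intervals, and every interval of the image arises in this way. Hence divisibility is transitive.*
2. *If $\mathcal L\in\mathbf V\circ\mathbf W$ then every interval of $\mathcal L$ lies in $\mathbf V'\circ\mathbf W'$, where $\mathbf V'$ and $\mathbf W'$ consist of the intervals of members of $\mathbf V$ and $\mathbf W$. The same holds with sublattices in place of intervals.*

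**Proof:** If $a\sqsubseteq b$ and $\varphi(z)\in[\varphi(a),\varphi(b)]$, then $(z\sqcup a)\sqcap b$ lies in $[a,b]$ and has the same image as $z$. Also, comparable elements of the image have comparable preimages. This gives (1). For (2), restrict the congruence and, in the case of intervals, use (1). $\square$

## 3 Nested maximization

The algorithm for Mal'tsev products in [18] chooses a congruence class for each variable in an outer loop and maximizes within the chosen classes in an inner loop. In this section we replace congruence classes by arbitrary proper subsets and determine when the outer problem remains supermodular.

### 3.1 Decompositions

Let $\mathcal L$ and $\mathcal W$ be lattices. A *$\mathcal W$-family* on $\mathcal L$ is a family $(L_w)_{w\in\mathcal W}$ of non-empty subsets, called *parts*, whose union is $\mathcal L$. The parts may overlap or coincide. The family is *proper* if no part equals $\mathcal L$. For $\mathbf w\in\mathcal W^n$ and a function $f$ on $\mathcal L^n$, put

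$$L_{\mathbf w}=L_{w_1}\times\dots\times L_{w_n},\qquad f^{\mathcal W}(\mathbf w)=\max\{f(\mathbf x)\mid\mathbf x\in L_{\mathbf w}\}.$$

Clearly $f$ and $f^{\mathcal W}$ have the same maximum. Call the family *admissible* if $f^{\mathcal W}$ is supermodular for every $n$ and every supermodular $f$ on $\mathcal L^n$.

**Definition 3.1** *A $\mathcal W$-family is a* decomposition of $\mathcal L$ over $\mathcal W$ *if*

$$x\in L_v,\ y\in L_w\quad\Longrightarrow\quad x\sqcap y\in L_{v\sqcap w}\ \text{ and }\ x\sqcup y\in L_{v\sqcup w}.\tag{1}$$

This is the lattice form of the relational morphisms of semigroup theory [5].

**Lemma 3.2** *The parts of a decomposition are intervals, and $0\in L_0$, $1\in L_1$.*

**Proof:** By (1), each part is a sublattice. If $a\sqsubseteq x\sqsubseteq b$ with $a,b\in L_w$ and $x\in L_v$, then $x=(x\sqcup a)\sqcap b\in L_{(v\sqcup w)\sqcap w}=L_w$. The element $0$ lies in some part, and meeting it with an element of $L_0$ gives $0\in L_0$. Dually, $1\in L_1$. $\square$

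**Theorem 3.3** *A proper $\mathcal W$-family is admissible if and only if it is a decomposition over $\mathcal W$ or over $\mathcal W^\partial$.*

**Proof:** Sufficiency is the computation from [18]. Suppose that (1) holds, and let $\mathbf x\in L_{\mathbf v}$ and $\mathbf y\in L_{\mathbf w}$ attain $f^{\mathcal W}(\mathbf v)$ and $f^{\mathcal W}(\mathbf w)$. Then

$$f(\mathbf x)+f(\mathbf y)\le f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)\le f^{\mathcal W}(\mathbf v\sqcap\mathbf w)+f^{\mathcal W}(\mathbf v\sqcup\mathbf w).$$

For $\mathcal W^\partial$, the last two terms change places.

Now assume that the family is proper and admissible. List all quadruples $(v_i,w_i,x_i,y_i)$, $1\le i\le n$, with $x_i\in L_{v_i}$ and $y_i\in L_{w_i}$. This defines tuples $\mathbf v,\mathbf w,\mathbf x,\mathbf y$. Put

$$\mathbf a=\mathbf x\sqcap\mathbf y,\qquad \mathbf b=\mathbf x\sqcup\mathbf y,\qquad A=L_{\mathbf v\sqcap\mathbf w},\qquad B=L_{\mathbf v\sqcup\mathbf w}.$$

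Neither $A$ nor $B$ contains $\mathbf x$ or $\mathbf y$. For example, $\mathbf x\in A$ would mean that $L_v\subseteq L_{v\sqcap w}$ for all $v,w$, and then $L_0=\mathcal L$. The other three cases likewise give $L_0=\mathcal L$ or $L_1=\mathcal L$.

Consider the supermodular function

$$g(\mathbf z)=[\![\mathbf z\sqsupseteq\mathbf a]\!]+[\![\mathbf z\sqsubseteq\mathbf b]\!]+[\![\mathbf z\sqsubseteq\mathbf x\text{ or }\mathbf z\sqsupseteq\mathbf y]\!]+[\![\mathbf z\sqsubseteq\mathbf y\text{ or }\mathbf z\sqsupseteq\mathbf x]\!].$$

It takes the value 4 exactly at $\mathbf a,\mathbf b,\mathbf x,\mathbf y$. Let $f(\mathbf z)=3g(\mathbf z)+[\![\mathbf z\sqsupseteq\mathbf x]\!]$. Then $f\le13$ everywhere, $f\le10$ outside these four tuples, and $f(\mathbf x)+f(\mathbf y)\ge25$. Admissibility gives $\max_Af+\max_Bf\ge25$.

Hence each of $A,B$ meets $\{\mathbf a,\mathbf b\}$, and one of them contains a member of $\{\mathbf a,\mathbf b\}$ lying above $\mathbf x$. That member cannot be $\mathbf a$, since then $\mathbf a=\mathbf x$. So $\mathbf b\in A\cup B$. Using $[\![\mathbf z\sqsubseteq\mathbf x]\!]$ in the definition of $f$, we get $\mathbf a\in A\cup B$ in the same way.

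It follows that either $\mathbf a\in A$ and $\mathbf b\in B$, or $\mathbf b\in A$ and $\mathbf a\in B$. These alternatives are condition (1) for $\mathcal W$ and for $\mathcal W^\partial$, respectively. $\square$

### 3.2 Decompositions and Mal'tsev products

**Theorem 3.4** *Let $\mathbf V,\mathbf W$ be any classes of finite lattices. A lattice $\mathcal L$ belongs to $\mathsf H(\mathbf V\circ\mathbf W)$ if and only if it has a decomposition over a member of $\mathbf W$ with all parts in $\mathsf H(\mathbf V)$.*

**Proof:** If $\varphi:\mathcal K\to\mathcal L$ is a surjective homomorphism and $\theta$ witnesses $\mathcal K\in\mathbf V\circ\mathbf W$, then the images of the $\theta$-classes form such a decomposition over $\mathcal K/\theta$.

Conversely, let $(L_w)$ be such a decomposition over $\mathcal W\in\mathbf W$. Choose disjoint lattices $K_w\in\mathbf V$ with surjective homomorphisms $K_w\to L_w$. Let $\mathcal K$ be the union of the $K_w$, and let $\pi:\mathcal K\to\mathcal L$ be the union of these maps. For $x\in K_v$ and $y\in K_w$, declare $x\sqsubseteq y$ if

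- $v=w$ and $x\sqsubseteq y$ in $K_v$, or
- $v\sqsubset w$ and $\pi(x)\sqsubseteq\pi(y)$.

In both cases $v\sqsubseteq w$ and $\pi(x)\sqsubseteq\pi(y)$, and it follows that this relation is a partial order.

Take any $x\in K_v$ and $y\in K_w$. Put $u=v\sqcup w$ and $a=\pi(x)\sqcup\pi(y)$, so that $a\in L_u$. The set $\{z\in K_u\mid\pi(z)\sqsupseteq a\}$ is closed under meets and contains a preimage of $a$. Hence it has a least element $a'$, and $\pi(a')=a$. Let $z_0$ be the join, in $K_u$, of $a'$ and those of $x,y$ that lie in $K_u$. Then $\pi(z_0)=a$, and $z_0$ is the least upper bound of $x,y$ among the elements of $K_u$. Any upper bound $z$ outside $K_u$ lies in some $K_t$ with $t\sqsupset u$ and satisfies $\pi(z)\sqsupseteq a$, so $z\sqsupseteq z_0$.

Thus $x\sqcup y$ exists, lies in $K_{v\sqcup w}$, and is mapped to $\pi(x)\sqcup\pi(y)$. The argument for meets is dual. Therefore $\mathcal K$ is a lattice in $\mathbf V\circ\mathbf W$, and $\pi$ is a surjective homomorphism. $\square$

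For varieties, the class $\mathsf H(\mathbf V\circ\mathbf W)$ was studied by Grätzer and Kelly [11] and by Fried and Grätzer [7, 8], whose generalized congruences serve a purpose similar to that of our decompositions. The lattice $\mathcal K$ above is a sum of lattices of the kind considered in [10]. What matters here is that the parts need only lie in $\mathsf H(\mathbf V)$, so that all homomorphic images can be postponed to the end.

Let $\mathbf C$ contain the trivial lattice. Let $\mathbf C^{(0)}$ be the class of trivial lattices, and put $\mathbf C^{(k+1)}=\mathbf C^{(k)}\circ\mathbf C$. These classes increase with $k$. The bracketing is opposite to the one used for doubling in Section 4.2 of [18].

**Corollary 3.5** *Let $\mathbf C$ contain the trivial lattice. Any class formed from $k$ copies of $\mathbf C$ by Mal'tsev products, with any bracketing and with $\mathsf H$ inserted anywhere, is contained in $\mathsf H(\mathbf C^{(k)})$. Hence $\langle\mathbf C\rangle=\bigcup_k\mathsf H(\mathbf C^{(k)})$. If $\mathbf C$ is closed under sublattices then so are all the $\mathsf H(\mathbf C^{(k)})$.*

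**Proof:** A decomposition over a homomorphic image of $\mathcal W$ can be re-indexed, along the homomorphism, as a decomposition over $\mathcal W$. So Theorem 3.4 gives

$$\mathsf H(\mathsf H(\mathbf V)\circ\mathsf H(\mathbf W))=\mathsf H(\mathbf V\circ\mathbf W).$$

Pulling a congruence back from a quotient gives the standard inclusion $\mathbf U\circ(\mathbf V\circ\mathbf W)\subseteq(\mathbf U\circ\mathbf V)\circ\mathbf W$. Hence $\mathbf C^{(i)}\circ\mathbf C^{(j)}\subseteq\mathbf C^{(i+j)}$, by induction on $j$. The first assertion follows by induction on the expression. It shows that the increasing union $\bigcup_k\mathsf H(\mathbf C^{(k)})$ is closed, which gives the second. The third follows from Lemma 2.6(2), since preimages of sublattices are sublattices. $\square$

## 4 Prime lattices

In this section we identify the indecomposable lattices and prove the decomposition theorem.

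### 4.1 The structure of primes

**Definition 4.1** *A non-trivial lattice $\mathcal P$ is* prime *if, for all classes $\mathbf V$ and $\mathbf W$, the condition $\mathcal P\in\mathsf H(\mathbf V\circ\mathbf W)$ implies $\mathcal P\in\mathsf H(\mathbf V)$ or $\mathcal P\in\mathsf H(\mathbf W)$.*

A *tolerance* on $\mathcal L$ is a reflexive and symmetric relation which is a sublattice of $\mathcal L^2$. Its transitive closure is a congruence. Equality and $\mathcal L^2$ are the *trivial* tolerances. A tolerance containing $(0,1)$ equals $\mathcal L^2$, because

$$(x,y)=((1,0)\sqcap(x,x))\sqcup((0,1)\sqcap(y,y)).$$

A tolerance $T$ has a factor lattice $\mathcal L/T$ [3], and its blocks form a decomposition over that lattice (see [4]). This decomposition does not serve our purpose, since $\mathcal L/T$ can be more complicated than $\mathcal L$. Indeed, every finite lattice has the form $\mathcal L/T$ with $\mathcal L$ distributive [13]. The next lemma finds an index lattice that divides $\mathcal L$.

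**Lemma 4.2** *If $\mathcal L$ has a non-trivial tolerance then it has a proper decomposition over a divisor $\mathcal W$ with $|\mathcal W|<|\mathcal L|$.*

**Proof:** If $\mathcal L$ has a non-trivial congruence $\theta$, take the $\theta$-classes and $\mathcal W=\mathcal L/\theta$.

So let $\mathcal L$ be simple, and let $T$ be a non-trivial tolerance. The elements related to $0$ are closed under joins; let $e$ be the greatest of them. The transitive closure of $T$ is $\mathcal L^2$, so $e\ne0$. Put

$$\mathcal W=[e,1],\qquad L_w=\{x\in\mathcal L\mid x\sqsubseteq w\text{ and }(x,w)\in T\}\quad(w\in\mathcal W).$$

Each $L_w$ contains $w$. Condition (1) holds because $\sqsubseteq$ and $T$ are both sublattices of $\mathcal L^2$. For every $x$ we have $(x,x\sqcup e)=(x,x)\sqcup(0,e)\in T$, so $x\in L_{x\sqcup e}$. Finally, $L_w=\mathcal L$ would force $w=1$ and $(0,1)\in T$, which is impossible. $\square$

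**Theorem 4.3** *For a non-trivial finite lattice $\mathcal L$, the following are equivalent:*

1. *$\mathcal L$ is prime;*
2. *$\mathcal L\notin\langle\mathbf C\rangle$, where $\mathbf C$ is the class of lattices with fewer elements than $\mathcal L$;*
3. *$\mathcal L$ has no proper admissible $\mathcal W$-family with $|\mathcal W|<|\mathcal L|$;*
4. *$\mathcal L$ has only the trivial tolerances.*

**Proof:** If (1) holds then the lattices that do not map homomorphically onto $\mathcal L$ form a closed class containing $\mathbf C$. This gives (2). Theorems 3.3 and 3.4 show that (2) implies (3). Lemma 4.2 and Theorem 3.3 show that (3) implies (4).

Assume (4), and let $\mathcal L\in\mathsf H(\mathbf V\circ\mathbf W)$. Take a decomposition over $\mathcal W\in\mathbf W$ as in Theorem 3.4. The relation $T=\bigcup_wL_w\times L_w$ is a tolerance. If $T=\mathcal L^2$ then some part contains $0$ and $1$, so it equals $\mathcal L$, and $\mathcal L\in\mathsf H(\mathbf V)$. If $T$ is equality then every part has one element. Sending $w$ to the element of $L_w$ is then a homomorphism of $\mathcal W$ onto $\mathcal L$, so $\mathcal L\in\mathsf H(\mathbf W)$. $\square$

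By a theorem of Kindermann [15], condition (4) holds exactly when every order-preserving operation on $\mathcal L$ is a lattice polynomial. So the primes are the order-polynomially complete lattices. Every prime is simple, but the converse fails.

**Example 4.4** Let $\mathcal L$ be the subgroup lattice of $G=\mathbb Z_4\times\mathbb Z_4$. Relate subgroups $X$ and $Y$ when $2X\subseteq Y$ and $2Y\subseteq X$. This is a non-trivial tolerance. The construction in Lemma 4.2 gives $\mathcal W=[2G,G]\cong\mathcal M_3$, with the five parts $[2X,X]\cong\mathcal M_3$ for $X\in\mathcal W$. Every covering pair lies in a part, and the parts are connected through shared covering pairs, so $\mathcal L$ is simple. Nevertheless, it is a homomorphic image of a lattice in $\{\mathcal M_3\}\circ\{\mathcal M_3\}$. $\square$

### 4.2 The decomposition theorem

Let $\Pr(\mathcal L)$ denote the class of prime divisors of $\mathcal L$.

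**Lemma 4.5** *Every non-trivial lattice has a proper decomposition over one of its prime divisors.*

**Proof:** The singletons form a proper decomposition of $\mathcal L$ over itself. So we can choose a proper decomposition $(L_w)$ over a divisor $\mathcal W$ with as few elements as possible. Properness implies that $\mathcal W$ is non-trivial.

Suppose that $\mathcal W$ is not prime. By Theorem 4.3 and Lemma 4.2, it has a proper decomposition $(W_u)$ over a smaller divisor $\mathcal U$, which also divides $\mathcal L$. The sets

$$L'_u=\bigcup_{w\in W_u}L_w\qquad(u\in\mathcal U)$$

form a decomposition of $\mathcal L$ over $\mathcal U$. By the choice of $\mathcal W$, it is not proper, so $L'_u=\mathcal L$ for some $u$. But then $(L_w)_{w\in W_u}$ is a proper decomposition of $\mathcal L$ over $W_u$, which is a proper interval of $\mathcal W$. This contradicts the choice of $\mathcal W$. $\square$

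**Theorem 4.6** *Let $\mathcal L$ be a finite lattice of length $k$.*

1. *We have $\mathcal L\in\mathsf H(\mathbf P^{(k)})$, where $\mathbf P$ consists of $\Pr(\mathcal L)$ and the trivial lattice. In particular, $\mathcal L\in\langle\Pr(\mathcal L)\rangle$.*
2. *If $\mathcal L\in\langle\mathbf C\rangle$ then every prime divisor of $\mathcal L$ divides a member of $\mathbf C$.*

*Hence, if $\mathbf C$ is closed under taking intervals, then $\mathcal L\in\langle\mathbf C\rangle$ if and only if $\Pr(\mathcal L)\subseteq\mathsf H(\mathbf C)$.*

**Proof:** We prove (1) by induction on $k$, the case $k=0$ being clear. Take the decomposition given by Lemma 4.5. Its parts are proper intervals, so they have length less than $k$, and their prime divisors lie in $\mathbf P$. By induction they belong to $\mathsf H(\mathbf P^{(k-1)})$. Now apply Theorem 3.4.

For (2), fix a prime $\mathcal P$ and let $\mathbf N$ be the class of lattices that $\mathcal P$ does not divide. It suffices to show that $\mathbf N$ is closed. By Lemma 2.6(1), it is closed under intervals and homomorphic images. By Lemma 2.6(2), every interval of a lattice in $\mathbf N\circ\mathbf N$ is again in $\mathbf N\circ\mathbf N$. If $\mathcal P$ were a homomorphic image of such an interval, primeness would give $\mathcal P\in\mathsf H(\mathbf N)=\mathbf N$, which is false. Hence $\mathbf N\circ\mathbf N\subseteq\mathbf N$. $\square$

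**Proposition 4.7** *From the operation tables of $\mathcal L$, one can compute in polynomial time a list of its prime divisors, possibly with isomorphic repetitions.*

**Proof:** There are at most $|\mathcal L|^2$ intervals. A prime is simple, so it suffices to examine the quotients of each interval $I$ by its maximal congruences. Such a congruence separates some covering pair $(a,b)$.

The join of all congruences of $I$ that separate $a$ and $b$ still separates them. Indeed, the map $z\mapsto(z\sqcup a)\sqcap b$ turns any connecting sequence from $a$ to $b$ into one that stays in $\{a,b\}$. So each covering pair gives just one candidate, namely the join of the principal congruences that separate it.

We test each non-trivial candidate quotient for condition (4) of Theorem 4.3 by generating a tolerance from each pair of distinct elements. All these closure computations take polynomial time. $\square$

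### 4.3 SFM and prime divisors

We need one more way to transfer tractability. Extension of a submodular function from an interval is considered in [6]. We give a version that can be evaluated efficiently on powers.

**Lemma 4.8** *If* SFM($\mathcal L$) *is oracle-tractable then so is* SFM($I$) *for every interval $I$ of $\mathcal L$.*

**Proof:** An interval is a filter of an ideal, so by duality we may assume that $I=[0,d]$. Let $f$ be supermodular on $I^n$. Put $\mathbf d=(d,\dots,d)$, and write $\mathbf z[i\gets c]$ for $\mathbf z$ with its $i$-th entry replaced by $c$. For every $\mathbf z\in I^n$, supermodularity gives

$$f(\mathbf 0[i\gets z_i])-f(\mathbf 0)\ \le\ f(\mathbf z)-f(\mathbf z[i\gets0])\ \le\ f(\mathbf d[i\gets z_i])-f(\mathbf d[i\gets0]).$$

Setting the coordinates to $0$ one at a time, we see that $O(n)$ evaluations yield a number $M\ge\max f-\min f$.

Let $h(x)$ be the length of $[0,x]$. Define $\rho(x)=0$ for $x\in I$, and $\rho(x)=3^{h(x)}-3^{h(1)}$ otherwise. The quantity

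$$\rho(x\sqcap y)+\rho(x\sqcup y)-\rho(x)-\rho(y)$$

is zero if $x,y$ are comparable or both lie in $I$. In the remaining cases it is at least 1. It equals $3^{h(x\sqcup y)}-3^{h(y)}$ if only $x$ lies in $I$, and it is at least $3^{h(x\sqcup y)}-3^{h(x)}-3^{h(y)}$ if neither does.

On $\mathcal L^n$, put $F(\mathbf x)=f(\mathbf x\sqcap\mathbf d)+M\sum_i\rho(x_i)$. If $(\mathbf x\sqcap\mathbf d)\sqcup(\mathbf y\sqcap\mathbf d)=(\mathbf x\sqcup\mathbf y)\sqcap\mathbf d$, then both summands satisfy the supermodular inequality for $\mathbf x,\mathbf y$. Otherwise, the first summand violates it by at most $M$. In that case some $x_i,y_i$ are incomparable and not both in $I$, so the second summand has slack at least $M$.

Thus $F$ is supermodular. It agrees with $f$ on $I^n$, and $F(\mathbf x)\le f(\mathbf x\sqcap\mathbf d)$. So if $\mathbf x$ maximizes $F$ then $\mathbf x\sqcap\mathbf d$ maximizes $f$. $\square$

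**Theorem 4.9** *For a finite lattice $\mathcal L$, the problem* SFM($\mathcal L$) *is oracle-tractable if and only if* SFM($\mathcal P$) *is oracle-tractable for every $\mathcal P\in\Pr(\mathcal L)$.*

**Proof:** Necessity follows from Lemma 4.8 and Theorem 2.3. Sufficiency follows from Theorems 4.6(1) and 2.3. $\square$

We can now say exactly how far Theorems 2.3 and 2.4 reach when combined. The following is immediate from Theorem 4.6, Proposition 4.7 and Corollary 3.5.

**Corollary 4.10** *A finite lattice can be built from modular lattices by Mal'tsev products and homomorphic images if and only if all its prime divisors are modular. This class is closed under sublattices and recognizable in polynomial time, and* SFM($\mathcal L$) *is oracle-tractable for each fixed member $\mathcal L$.*

## 5 Lattices built from distributive lattices

In this section we apply the decomposition theorem to $\mathbf F=\langle\mathbf D\rangle$.

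### 5.1 A description of the family

**Definition 5.1** *A* splitting *of $\mathcal L$ is a pair $(p,q)$ with $p\ne1$, $q\ne0$ and $\mathcal L=[0,p]\cup[q,1]$. The two intervals are its* halves, *and they may overlap. A lattice* splits *if it has a splitting.*

By Lemma 3.2, splittings are the same as proper decompositions over $\mathcal C_2$.

Let $\mathbf D_2$ be the class of lattices with at most two elements. The members of $\bigcup_k\mathbf D_2^{(k)}$ are the lattices that can be reduced to singletons by repeated splitting into *disjoint* halves. They are the *interval dismantlable* lattices of Adaricheva, Hyndman, Lempp and Nation [1].

**Theorem 5.2** *For a finite lattice $\mathcal L$, the following are equivalent:*

1. *$\mathcal L\in\mathbf F$;*
2. *$\mathcal L$ has no prime divisor other than $\mathcal C_2$;*
3. *every non-trivial interval of $\mathcal L$ splits;*
4. *every non-trivial sublattice of $\mathcal L$ splits;*
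5. *$\mathcal L$ is a homomorphic image of an interval dismantlable lattice.*

*These conditions can be tested with $O(|\mathcal L|^4)$ lattice operations.*

**Proof:** The only simple distributive lattice is $\mathcal C_2$, so (1) implies (2) by Theorem 4.6(2). Lemma 4.5, applied to each interval, shows that (2) implies (3). If (3) holds, then Theorem 3.4 and induction on the length $k$ give $\mathcal L\in\mathsf H(\mathbf D_2^{(k)})$, which is (5). Clearly (5) implies (1), and (4) implies (3).

To get (4) from (3), take a non-trivial sublattice with least element $a$ and greatest element $b$, and intersect it with the halves of a splitting of $[a,b]$.

An interval $[a,b]$ splits if and only if, for some $q\ne a$ in it, the join of its elements not above $q$ differs from $b$. Trying all triples $a,b,q$ gives the stated bound. $\square$

**Example 5.3** Suppose that $\mathcal L$ is meet-semidistributive, that is, $x\sqcap y=x\sqcap z$ implies $x\sqcap y=x\sqcap(y\sqcup z)$. In a non-trivial interval $[a,b]$, take $q$ covering $a$, and let $p$ be the join of the elements not above $q$. Then $p\sqcap q=a$, so $p\ne b$. Hence all finite meet-semidistributive lattices, and dually all finite join-semidistributive lattices, lie in $\mathbf F$ (compare [1]). Here the halves are disjoint. Overlapping halves are needed in general, since $\mathbf F$ contains a simple lattice with more than two elements [11, 18]. $\square$

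### 5.2 The number of layers

Each Mal'tsev product adds a level of nesting to the algorithm of [18], so it is of interest to use as few as possible.

**Definition 5.4** *The* depth *$d(\mathcal L)$ is the least $k$ with $\mathcal L\in\mathsf H(\mathbf D^{(k)})$, or $\infty$ if there is none. An interval of $\mathcal L$ is* uncut *if, for every splitting of $\mathcal L$, it lies within one of the two halves.*

By Corollary 3.5, the depth is the least number of copies of $\mathbf D$ in any derivation of $\mathcal L$, whatever the bracketing. It does not increase on passing to a sublattice. It can be computed much as the derived length of a solvable group is.

**Theorem 5.5** *For every non-trivial finite lattice $\mathcal L$,*

$$d(\mathcal L)=1+\max\{d(I)\mid I\text{ is an uncut interval of }\mathcal L\}.$$

*Consequently, $d(\mathcal L)$ can be computed in time polynomial in $|\mathcal L|$.*

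**Proof:** Let $S$ be the set of splittings of $\mathcal L$. For $w\in\{0,1\}^S$, let $L_w$ be the intersection over $s\in S$ of the lower half of $s$ if $w_s=0$ and of the upper half if $w_s=1$. These sets satisfy (1) and have union $\mathcal L$. The indices with $L_w\ne\emptyset$ therefore form a sublattice of $\{0,1\}^S$. We obtain a decomposition over a distributive lattice in which every part is uncut. Theorem 3.4 gives the inequality "$\le$".

For the reverse inequality, suppose that $d(\mathcal L)=k+1$ is finite. Take a decomposition $(L_t)$ over a distributive lattice $\mathcal W$ with all parts of depth at most $k$. It suffices to show that each uncut interval $[a,b]$ lies within a part.

The indices of the parts containing a given element form a sublattice of $\mathcal W$. Let $v$ be the greatest index with $a\in L_v$, and let $w$ be the least index with $b\in L_w$. If $w\sqsubseteq v$ then $a=a\sqcap b\in L_w$, and so $[a,b]\subseteq L_w$.

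Otherwise, by distributivity, there is a homomorphism $\chi:\mathcal W\to\{0,1\}$ with $\chi(v)=0$ and $\chi(w)=1$. The sets $L'_i=\bigcup_{\chi(t)=i}L_t$ form a decomposition over $\mathcal C_2$. By the choice of $v$ and $w$, we have $a\notin L'_1$ and $b\notin L'_0$. So this is a splitting with neither half containing $[a,b]$, a contradiction.

The depths of all intervals can now be computed in order of increasing size. A trivial interval has depth 0, and a non-trivial one that does not split has depth $\infty$. For any other interval, the formula refers only to smaller intervals. $\square$

By Theorem 4.6, the depth of a member of $\mathbf F$ is at most its length. Every value occurs.

**Example 5.6** Let $\mathcal Q_1=\mathcal C_2$. Obtain $\mathcal Q_{k+1}$ from $\mathcal Q_k$ by adding a new least element, a new greatest element, and an element $c$ comparable only with these two. Thus $\mathcal Q_2$ is the pentagon, and $|\mathcal Q_k|=3k-1$.

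In a splitting of $\mathcal Q_{k+1}$, a half containing $c$ is $\{0,c\}$ or $\{c,1\}$, so the other half contains $\mathcal Q_k$. Hence $\mathcal Q_k$ is uncut. On the other hand, collapsing $\mathcal Q_k$ to a point is a homomorphism onto $\mathcal C_2^2$. Therefore $d(\mathcal Q_k)=k$. $\square$

### 5.3 Lattices that cannot be built

Excluding $\mathcal M_3$ is not sufficient for membership in $\mathbf F$.

**Example 5.7** Consider the ten-element lattice of faces of a square. A proper ideal contains at most two of the four vertices and a proper filter at most one, so the lattice does not split.

Its proper intervals are distributive, so a copy of $\mathcal M_3$ would have three pairwise complementary proper non-empty faces. Two of them would be opposite vertices or opposite edges, and neither kind of pair has a common complement. $\square$

In fact, sublattices with a bounded number of generators never decide membership. For interval dismantlability, infinitely many minimal obstructions were found in [1].

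**Theorem 5.8** *For every $m$ there is a finite lattice $\mathcal L\notin\mathbf F$ in which every sublattice generated by at most $m$ elements has depth at most 3. In particular, $\mathbf F$ is not defined by finitely many forbidden sublattices.*

**Proof:** We use the following operation. Given a covering pair $(u,v)$ in a lattice, insert a new element $z$ between $u$ and $v$. The result is a lattice containing the old one as a sublattice. For $y$ incomparable with $z$, we have $z\sqcap y=u\sqcap y$ and $z\sqcup y=v\sqcup y$. Hence any homomorphism $\psi$ on the old lattice with $\psi(u)=\psi(v)$ extends by $\psi(z)=\psi(u)$.

Choose $r\ge3$ with $2^{r-1}>m$, and let $E$ be the set of non-zero vectors in $\mathbb F_2^r$. For $i\in E$, put $H_i=\{e\in E\mid i\cdot e=1\}$. The sets $H_i$ and their pairwise symmetric differences all have $2^{r-1}$ elements. Obtain $\mathcal L$ from the lattice $2^E$ of subsets of $E$ by inserting, for each $i\in E$, an element $z_i$ between $H_i\setminus\{i\}$ and $H_i\cup\{i\}$.

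**Claim 1.** *The lattice $\mathcal L$ does not split.*

No $H_i\setminus\{i\}$ is empty, and no $H_i\cup\{i\}$ equals $E$. So the halves of any splitting can be enlarged to $[\emptyset,E\setminus\{j\}]$ and $[\{i\},E]$ for some $i,j$. The element $\{j\}$ must lie in the second half, so $i=j$. But then $z_i$ lies in neither half.

**Claim 2.** *If $S\subseteq E$ and $|S|\le m$, then the sublattice $\mathcal L_S=2^E\cup\{z_i\mid i\in S\}$ belongs to $\mathbf D^{(3)}$.*

The map $X\mapsto X\setminus S$ extends to a homomorphism of $\mathcal L_S$ onto $2^{E\setminus S}$, sending $z_i$ to $H_i\setminus S$. These images are distinct for distinct $i\in S$, because $|S|<2^{r-1}$. So each class of the kernel is a Boolean lattice with at most one inserted element $z_i$. On a class containing $z_i$, the map $X\mapsto X\setminus\{i\}$ extends to a homomorphism onto a Boolean lattice, and the classes of its kernel are chains. Hence $\mathcal L_S\in(\mathbf D\circ\mathbf D)\circ\mathbf D$.

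By Claim 1 and Theorem 5.2, we have $\mathcal L\notin\mathbf F$. Any $m$ elements of $\mathcal L$ lie in some $\mathcal L_S$ with $|S|\le m$, so Claim 2 completes the proof. $\square$

**Remark 5.9** Form $\mathbf D^{(k)}$ with infinite lattices allowed. This class is closed under sublattices and direct products, so its homomorphic images form a variety $\mathbf V_k$. The finite members of $\mathbf V_k$ are exactly the lattices of depth at most $k$. To see this, replace a preimage of a finite lattice by a finitely generated one. Its distributive quotient is then finite, and the images of the congruence classes form a decomposition. Now use Theorem 3.4 and induction on $k$.

So Theorem 5.5 decides membership of a finite lattice in $\mathbf V_k$ in polynomial time, while Theorem 5.8 shows that $\mathbf V_k$ has no finite basis of identities for $k\ge3$.

Finally, small primes force a sparse diagram. The induction below is modelled on the one for the edge-isoperimetric inequality in the cube [12].

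**Theorem 5.10** *Let $m\ge2$. If $\mathcal L$ has $n$ elements and each of its prime divisors has at most $m$ elements, then $\mathcal L$ has at most $\frac{m-1}{2}\,n\log_2n$ covering pairs. For $\mathcal L\in\mathbf F$ the bound is $\frac12n\log_2n$, and Boolean lattices attain it.*

**Proof:** For non-empty $X\subseteq\mathcal L$, let $e(X)$ count the covering pairs of $\mathcal L$ with both elements in $X$. We show by induction on $|X|$ that $e(X)\le\frac{m-1}2|X|\log_2|X|$. This is clear for $|X|=1$.

Let $|X|\ge2$, and let $a$ and $b$ be the meet and the join of $X$. By Lemma 4.5, the interval $[a,b]$ is a union of at most $m$ proper subintervals. One of them, say $[c,d]$, contains at least $|X|/m$ elements of $X$. By duality, we may assume that $d\ne b$.

Put $X_1=\{x\in X\mid x\sqsubseteq d\}$ and $X_2=X\setminus X_1$. Both sets are non-empty, and $|X_2|\le(m-1)|X_1|$. A covering pair $(x,y)$ meeting both sets has $x\in X_1$ and $y\in X_2$. Then $x\sqsubseteq y\sqcap d\sqsubset y$, so $x=y\sqcap d$ is determined by $y$. There are thus at most $|X_2|$ such pairs, and

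$$e(X)\le e(X_1)+e(X_2)+(m-1)\min(|X_1|,|X_2|).$$

The induction is completed by the inequality

$$s\log_2s+t\log_2t+2\min(s,t)\le(s+t)\log_2(s+t),$$

which says that the binary entropy of $p$ is at least $2p$ for $0\le p\le\frac12$. $\square$

**Corollary 5.11** *There is $\varepsilon>0$ such that, as $n\to\infty$, almost all isomorphism types of $n$-element lattices have a prime divisor with more than $\varepsilon\sqrt n/\log^2n$ elements. In particular, for every finite set $\mathbf C$ of lattices, almost no lattice belongs to $\langle\mathbf C\rangle$. This applies to $\mathbf F=\langle\{\mathcal C_2\}\rangle$.*

**Proof:** A lattice is determined by its covering pairs. By Theorem 5.10, there are therefore $2^{O(mn\log^2n)}$ lattices of size $n$ whose prime divisors have at most $m$ elements. For some $c>0$ and all large $n$, there are at least $2^{cn^{3/2}}$ pairwise non-isomorphic lattices of size $n$ [16]. This gives the first assertion. The second follows from Theorem 4.6(2). $\square$

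## 6 Conclusion

Every finite lattice can be built from its prime divisors by Mal'tsev products followed by one homomorphic image. Conversely, each of those primes divides some initial lattice in any such construction. This determines the lattices obtainable from distributive lattices and from modular lattices, and both classes are recognizable in polynomial time.

The results also show where nested maximization stops. A prime has no proper admissible family over a smaller lattice, so we obtain no algorithm for SFM on any non-modular prime. Likewise, the depth is a lower bound on the number of layers in this method, and it says nothing about other algorithms.

Two structural questions remain. Is almost every finite lattice itself prime? Can the minimal lattices outside $\mathbf F$, of which there are infinitely many by Theorem 5.8, be classified?
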